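# Equidistant representations in biobjective optimization: short proofs and a correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The Discrete Representation Problem (DRP) asks for a finite sample of a nondominated set with small coverage error, high uniformity and few points. For two objectives, Kidd, Lusby and Larsen state two theorems about it. The first says that a representation is a nondominated solution to the DRP whenever its super-representation is complete and equidistant. The second gives dual bounds between coverage and uniformity. We show that the first theorem is false as stated, already on a nondominated set of five points, and we prove a corrected version. Under the original hypothesis alone, the representation has the least coverage error among all representations of the same or smaller cardinality, and so is weakly nondominated. It is the only such minimizer exactly when a local condition, called tightness, holds, and it is then nondominated. Tightness is automatic when the nondominated set is connected. The coverage statement and the dual bounds follow from a single use of the pigeonhole principle, and need neither tightness nor connectedness.

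## 1 Introduction

A decision maker can examine only a few of the tradeoffs that a multiobjective problem offers. It is therefore useful to have certificates that a small sample of them is well chosen. This paper concerns the certificates proposed by Kidd, Lusby and Larsen (2020), which are based on equal spacing.

Let $N\subset\mathbb R^2$ be the nondominated set of a biobjective minimization problem, with lexicographic optima $\hat y^1$ and $\hat y^2$. The set $N$ may be finite or infinite. Let $d$ be the distance induced by the $p$-norm, where $p\in\{1,2,\infty\}$. A *representation* is a nonempty finite set $R\subseteq N$. Following Sayın (2000), its *coverage error* and, when $|R|\ge2$, its *uniformity level* are

$$
\Gamma(R)=\sup_{y\in N}\ \min_{r\in R}d(y,r),
\qquad
\Delta(R)=\min_{r,r'\in R,\ r\ne r'}d(r,r').
$$

The DRP is the problem

$$
\min\Gamma(R),\quad \max\Delta(R),\quad \min|R|
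\qquad\text{subject to } R\subseteq N,\ \ 2\le |R|<\infty .
$$

One solution *dominates* another if it is no worse in all three objectives and better in at least one. A solution is *nondominated* if no solution dominates it, and *weakly nondominated* if no solution is better in all three objectives.

The *super-representation* $\operatorname{sup}(R)$, defined formally in Section 3, adds to $R$ the two ends of $N$ and a worst-covered point between each two consecutive points of $R$. We address three questions.

1. *If $\operatorname{sup}(R)$ is equally spaced, must $R$ be nondominated?* Theorem 1 of Kidd et al. asserts this, but it is false, so no proof of it at full strength exists. On five equally spaced collinear points $0,1,2,3,4$, the set $R=\{1,3\}$ satisfies the hypothesis and is dominated by $\{0,3\}$.

2. *What does equal spacing guarantee?* It always gives the least coverage error attainable with at most $|R|$ points, and hence weak nondominance. We determine exactly when $R$ is the only such minimizer. In that case, which includes every connected $N$, the original conclusion holds.

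3. *Can the dual bounds in Theorem 2 of Kidd et al. be proved directly?* Yes. Both are instances of one inequality: $\Delta(T)\le\Gamma(S)$ whenever $|T|>2|S|$.

Section 2 reviews earlier arguments. Section 3 contains the proofs (Questions 2 and 3), Section 4 the counterexamples (Question 1), and Section 5 a short conclusion.

## 2 Review of existing results

Equidistant representations, critical points, and super- and sub-representations are due to Kidd et al. (2020). We use the numbering of their manuscript of 1 January 2020. Their Lemma 2 claims that $R$ uniquely minimizes the coverage error for its cardinality if $\operatorname{sup}(R)$ is complete and equidistant. It is argued by induction along $N$, and their Theorem 1 is deduced from it by a case analysis. Their Theorem 2 uses that lemma, two further inductions for uniformity, a connected enlargement of $N$, and the existence of equidistant representations of the enlargement. The proof below needs none of these. We know of no earlier correction or simplification of either theorem.

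Coverage and uniformity are the objectives of the center and dispersion problems of location theory. Shier (1977) proved a min–max theorem for them on trees. In any metric space, the pigeonhole principle and the triangle inequality give $\Delta(T)\le2\Gamma(S)$ when $|T|>|S|$; see also Gonzalez (1985) and, for nondominated sets, Boehmer and Wittmann (2025, Appendix C). Our Lemma 2 adapts this classical argument. For $p=1$, where distances add along $N$, it also follows by applying the classical bound to every second point of $T$. For $p=2,\infty$ distances need not add, and we use the order of $N$ in place of the triangle inequality.

The monotonicity of distances along $N$ is standard (Vaz et al., 2015; Cabello, 2021, Lemma 1), and we reprove it as Lemma 1. Our uniqueness proof keeps from Kidd et al. the idea of comparing the $j$-th points of two representations. A similar comparison underlies the greedy covering algorithm described by Cabello (2021, Section 4.1).

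## 3 Equidistant representations

For $a,b\in N$, write $a\prec b$ if $a_1<b_1$. As neither point dominates the other, this is equivalent to $a_2>b_2$. The relation is a linear order on $N$, with first point $\hat y^1$ and last point $\hat y^2$. Intervals in this section are taken in $N$, so that $(a,b]=\{y\in N:a\prec y\preceq b\}$.

**Lemma 1** *If $a\preceq b\preceq c\preceq e$, then $d(b,c)\le d(a,e)$, with equality only if $a=b$ and $c=e$.*

**Proof:** Unless $a=b$ and $c=e$, we have $|b_i-c_i|<|a_i-e_i|$ for both $i=1$ and $i=2$. This gives a strict inequality in each of the three norms. ∎

The next lemma is the main step.

**Lemma 2** *If $S$ and $T$ are representations with $|T|>2|S|$, then $\Delta(T)\le\Gamma(S)$.*

**Proof:** Assign each point of $T$ to a nearest point of $S$. Some $s\in S$ receives at least three points. Two of them lie on the same side of $s$, so they can be named $t,t'$ with $s\preceq t\prec t'$ or $t'\prec t\preceq s$. By Lemma 1,

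$$
\Delta(T)\le d(t,t')\le d(s,t')\le\Gamma(S). \qquad ∎
$$

Let $R=\{r_1\prec\dots\prec r_k\}$. Its *critical points* are $c_0=\hat y^1$, $c_k=\hat y^2$ and, for $1\le j<k$, a point $c_j\in[r_j,r_{j+1}]$ that maximizes the distance to the nearer of $r_j$ and $r_{j+1}$. When these maximizers exist, the *super-representation* of $R$ is the list of $2k+1$ entries

$$
\operatorname{sup}(R)=(c_0,r_1,c_1,\dots,r_k,c_k).
$$

The uniformity level of a list is the least distance between two of its entries, which is zero if an entry is repeated. For odd $k\ge3$, the *sub-representation* is $\operatorname{sub}(R)=\{r_2,r_4,\dots,r_{k-1}\}$.

The list $\operatorname{sup}(R)$ is *complete equidistant with spacing $\delta>0$* if every two consecutive entries are at distance $\delta$. In this situation, say that $s$ *covers* $y$ if $d(s,y)\le\delta$. By Lemma 1, $\Delta(\operatorname{sup}(R))=\delta$, and

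$$
r_j\text{ covers exactly the points of }[c_{j-1},c_j]. \tag{1}
$$

We call $R$ *tight* if, for each $1\le j<k$,

- no point $s\succ r_{j+1}$ of $N$ covers all of $(c_j,r_{j+1}]$, and
- no point $s\prec r_j$ of $N$ covers all of $[r_j,c_j)$.

The following is the corrected form of Theorem 1 of Kidd et al.

**Theorem 1** *Let $|R|=k\ge2$, and let $\operatorname{sup}(R)$ be complete equidistant with spacing $\delta$.*

*(a) Every representation $S$ with $|S|\le k$ has $\Gamma(S)\ge\delta=\Gamma(R)$. In particular, $R$ is weakly nondominated.*

*(b) $R$ is the only representation with at most $k$ points and coverage error $\delta$ if and only if $R$ is tight. If $R$ is tight, it is a nondominated solution to the DRP.*

*(c) $R$ is tight if each of $c_1,\dots,c_{k-1}$ is a limit of points of $N$ from both sides. This holds whenever $N$ is connected.*

**Proof:** (a) By (1), $\Gamma(R)\le\delta$. Lemma 2 with $T=\operatorname{sup}(R)$ gives $\Gamma(S)\ge\delta$ whenever $|S|\le k$, including for $S=R$.

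(b) Let $R$ be tight, and let $|S|\le k$ and $\Gamma(S)\le\delta$. Some point of $S$ covers $c_0$, so $S$ meets $[c_0,r_1]$ by Lemma 1.

The set $S$ also meets each interval $(r_j,r_{j+1}]$. Indeed, by Lemma 1 no point $s\preceq r_j$ covers any point of $(c_j,r_{j+1}]$. If $S$ missed $(r_j,r_{j+1}]$, its first point after $r_{j+1}$ would therefore have to cover all of $(c_j,r_{j+1}]$, contrary to tightness.

These $k$ intervals are disjoint, so $S=\{s_1\prec\dots\prec s_k\}$ with $s_j\preceq r_j$ for all $j$. The same argument with the order reversed gives $s_j\succeq r_j$. Hence $S=R$. Any solution dominating $R$ would satisfy $|S|\le k$, $\Gamma(S)\le\delta$ and $S\ne R$, so $R$ is nondominated.

Conversely, let $R$ not be tight. By symmetry, assume that some $s\succ r_{j+1}$ covers $(c_j,r_{j+1}]$. Since $s$ covers $r_{j+1}$, (1) gives $s\in(r_{j+1},c_{j+1}]$. By Lemma 1, $s$ then also covers $[r_{j+1},c_{j+1}]$. As $r_j$ covers $c_j$, replacing $r_{j+1}$ by $s$ leaves all of $N$ covered and produces a second minimizer.

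(c) Suppose that $s\succ r_{j+1}$ covers all $y\in(c_j,r_{j+1}]$. Letting $y\to c_j$ gives $d(c_j,s)\le\delta=d(c_j,r_{j+1})$, which contradicts Lemma 1. Next, if $c_j$ is not a limit of points $y\succ c_j$, then $[c_0,c_j]$ is a nonempty proper subset of $N$ that is both open and closed in $N$, so $N$ is disconnected. Both arguments apply symmetrically on the other side of $c_j$. ∎

When $N$ is finite, tightness amounts to $2(k-1)$ comparisons. Write $y^-$ and $y^+$ for the predecessor and successor of $y$ in $N$. By Lemma 1, $R$ is tight if and only if

$$
d(c_j^+,r_{j+1}^+)>\delta\quad\text{and}\quad d(r_j^-,c_j^-)>\delta
\qquad(1\le j<k). \tag{2}
$$

We turn to the dual bounds, which are Theorem 2 of Kidd et al. They require no equidistance, tightness or connectedness.

**Theorem 2** *Let $R$ and $S$ be representations with $|R|=|S|$. Then $\Gamma(R)\ge\Delta(\operatorname{sup}(S))$ whenever $\operatorname{sup}(S)$ is defined, and $\Delta(R)\le\Gamma(\operatorname{sub}(S))$ whenever $\operatorname{sub}(S)$ is defined.*

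**Proof:** If $\operatorname{sup}(S)$ repeats an entry, the first bound is trivial. Otherwise it consists of $2|R|+1$ points, and Lemma 2 applies. Lemma 2 also gives the second bound, since $|R|=2|\operatorname{sub}(S)|+1$. ∎

## 4 Counterexamples

Take a feasible set $X$ of real numbers with minimum $0$ and maximum $L>0$, and minimize $f(x)=(x/L,\,1-x/L)$. Every feasible point is nondominated. For each of the three norms, $d(f(x),f(x'))$ is a fixed multiple of $|x-x'|$. We may therefore identify $N$ with $X$ and measure distance by $|x-x'|$. Intervals in this section are real intervals.

### 4.1 Equal spacing does not imply nondominance

Let $X=\{0,1,2,3,4\}$ and $R=\{1,3\}$. Then $\operatorname{sup}(R)=(0,1,2,3,4)$ is complete equidistant, but $S=\{0,3\}$ dominates $R$:

| Representation | Coverage error | Uniformity level | Cardinality |
|---|---|---|---|
| $R=\{1,3\}$ | 1 | 2 | 2 |
| $S=\{0,3\}$ | 1 | 3 | 2 |

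This refutes Theorem 1 of Kidd et al. and the uniqueness claim in their Lemma 2.

The same two sets give a counterexample on $X=[0,1]\cup[2,4]$. Connectedness in Theorem 1(c) therefore cannot be relaxed even to a union of two segments. Cardinality can be improved as well: on $X=\{0,1,\dots,8\}$, the set $\{1,3,5,7\}$ satisfies the original hypothesis and is dominated by $\{1,4,7\}$.

The gap lies in the induction step for their Lemma 2. In our notation, that step infers from $d(s_j,c_j)\ge\Gamma(S)$ that $s_{j+1}$ must cover $c_j$. When equality holds, however, $s_j$ already covers $c_j$. This happens for $S=\{1,4\}$ in the five-point example.

### 4.2 The role of the endpoint conventions

We have taken $c_0=\hat y^1$ and $c_k=\hat y^2$, and have counted all $2k+1$ entries of $\operatorname{sup}(R)$. This agrees with the proof of Lemma 2 and with Figure 1 in Kidd et al.

Other readings do not rescue the nondominance claim. Their displayed definition of critical points also admits $c_0=0$ and $c_2=4$ in the five-point example. If repeated entries are merged, then $\{0,2,4\}$ also has all five points as its super-representation, and it too is dominated by $\{0,3\}$.

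In the first bound of Theorem 2, repeated entries must be counted. On $X=[0,4]$ with $S=\{0,4\}$, merging them would give $\Delta(\{0,2,4\})=2$, whereas $\Gamma(\{1,3\})=1$.

### 4.3 The scope of tightness

Tightness does occur on finite sets. For example, $R=\{1,3\}$ satisfies (2) on $X=\{0,1,\tfrac32,2,\tfrac52,3,4\}$.

For $k=2$, tightness is necessary as well as sufficient for nondominance. The replacement in the proof of Theorem 1(b) moves the two points further apart and keeps the coverage error, so it produces a dominating solution.

For larger $k$, tightness is not always necessary. Let $X=[0,4]\cup\{5,6\}$ and $R=\{1,3,5\}$. The set $\{1,3,6\}$ also has coverage error $1$, so $R$ is not tight. However, any $S=\{s_1<s_2<\cdots\}$ with $\Gamma(S)\le1$ has $s_1\le1$ and $s_2\le s_1+2$, and needs a third point to cover $6$. Thus $\Delta(S)\le2=\Delta(R)$ and $|S|\ge3$. Together with Theorem 1(a), this shows that $R$ is nondominated.

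## 5 Conclusion

On a biobjective nondominated set, the uniformity level of any $2k+1$ points is at most the coverage error of any $k$ points. This pigeonhole inequality gives both dual bounds of Kidd et al. It also shows that a representation whose super-representation is complete and equidistant has optimal coverage for its cardinality.

Their stronger claim, that such a representation is always nondominated, fails because gaps in $N$ can allow ties in coverage. Tightness is exactly the condition that excludes these ties, and under it the claim holds. We have not characterized the representations of three or more points that satisfy the spacing hypothesis and are nondominated without being tight.

## References

N. Boehmer and M. T. Wittmann. Picking a representative set of solutions in multiobjective optimization: axioms, algorithms, and experiments. arXiv:2511.10716, 2025.

S. Cabello. Faster distance-based representative skyline and $k$-center along Pareto front in the plane. arXiv:2012.15381, 2021.

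T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.

M. P. Kidd, R. Lusby, and J. Larsen. Equidistant representations: connecting coverage and uniformity in discrete biobjective optimization. *Computers & Operations Research*, 117:104872, 2020. Statements are cited from the manuscript dated 1 January 2020.

S. Sayın. Measuring the quality of discrete representations of efficient sets in multiple objective mathematical programming. *Mathematical Programming*, 87(3):543–560, 2000.

D. R. Shier. A min-max theorem for $p$-center problems on a tree. *Transportation Science*, 11(3):243–252, 1977.

D. Vaz, L. Paquete, C. M. Fonseca, K. Klamroth, and M. Stiglmayr. Representation of the non-dominated set in biobjective discrete optimization. *Computers & Operations Research*, 63:172–186, 2015.
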